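# Dividing Through Zero: Cauchy Limits and Minimax Rates for Estimators of Distortion Risk Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) estimator of the sensitivity of a distortion risk measure integrates a ratio whose denominator is a density estimate. At the top of the sample, this denominator is negative in about half of all runs. We determine how the estimator behaves when the integral is carried through the change of sign. We treat distortions that ignore the lowest quantiles, including value-at-risk and conditional value-at-risk, and square-integrable GLR weights that satisfy mild smoothness conditions. We give an explicit convergence rate and, under nondegeneracy and sign conditions, a necessary and sufficient condition for a root-$n$ central limit theorem. When that condition fails and the tail is regular, we identify the limit law. For rates $n^{-a/2}$ with $0<a<1$, it has a Cauchy component that is present with probability one half. The estimator is nevertheless minimax rate optimal for every such distortion, when the density has monotone tails, the quantile sensitivities are bounded, and only a second moment of the sensitivity weight is controlled. Removing the negative denominators by a standard variance reduction device can destroy consistency.

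*Key words:* sensitivity analysis; distortion risk measure; generalized likelihood ratio; Cauchy distribution; minimax rate

## 1. Introduction

Derivatives of risk measures are needed for hedging and for simulation optimization. Estimators are available for quantiles (Hong 2009), conditional value-at-risk (CVaR; Hong and Liu 2009), and distortion risk measures (Cao and Wan 2017). The generalized likelihood ratio (GLR) method of Peng et al. (2018, 2020) extends such estimators to models with discontinuous sample paths. Along with an output $Z$ having distribution function $F(\cdot;\theta)$ and density $f(\cdot;\theta)$, it produces weights $A$ and $B$ for which
$$E[\mathbf 1\{Z\le z\}A]=\partial_\theta F(z;\theta),\qquad E[\mathbf 1\{Z\le z\}B]=f(z;\theta).$$

A nondecreasing, left-continuous distortion function $w$ with $w(0+)=0$ and $w(1)=1$ defines a probability measure $\nu$ through $\nu((1-y,1))=w(y)$. The associated risk measure is $\vartheta(\theta)=\int F^{-1}(u;\theta)\,\nu(du)$. Our estimand is
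$$\delta=\int q(u)\,\nu(du),\qquad q(u)=\partial_\theta F^{-1}(u;\theta),$$
which equals $\vartheta'(\theta)$ whenever differentiation and integration can be interchanged. Sort $n$ independent replications by increasing $Z$, and write $A_{[i]},B_{[i]}$ for the weights in position $i$. Glynn et al. (2021) proposed the estimator
$$\delta_n=-\sum_{k=1}^n \nu\Big(\Big(\frac{k-1}{n},\frac kn\Big]\Big)\,\frac{A_{[1]}+\cdots+A_{[k]}}{B_{[1]}+\cdots+B_{[k]}},\tag{1}$$
which they denote by $\delta_{n2}$. They proved a central limit theorem (CLT) after restricting the integral to $[\epsilon,1-\epsilon]$, for the correspondingly truncated target. They left the case $\epsilon=0$ open.

The last denominator in (1) is $B_1+\cdots+B_n$, which has mean zero. With probability tending to $1/2$, therefore, the denominators form a walk that passes from positive to negative values. This paper asks what the passage does to the distribution of $\delta_n$, and how much accuracy it costs.

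We answer both questions for *tail distortions*, by which we mean that $\nu$ is carried by $[u_0,1)$ for some $u_0>0$. Value-at-risk and CVaR are examples. Under conditions (A.1)–(A.3) of Section 3, the error is $O_p(r_n)$, where
$$r_n=\int\frac{1+|q(u)|}{1+\sqrt n\,f(F^{-1}(u))}\,\nu(du).\tag{2}$$
Under nondegeneracy and sign conditions, a root-$n$ CLT holds exactly when $\sqrt n\,r_n$ is bounded (Theorem 2). This never happens for a concave distortion of a loss that is unbounded above. Suppose instead that $\sqrt n\,r_n\to\infty$, that $r_n$ is regularly varying, and that $q$ has a finite or infinite limit at $1$. We then obtain an explicit limit law built from two Gaussian variables and one Cauchy variable (Theorem 3).

In terms of worst-case rates, the passage costs nothing. If the density has monotone tails, no estimator improves on the order $r_n$ over a class of models with bounded $q$ and bounded $E[A^2]$ (Theorem 4). The noise in the denominator acts as a ridge parameter of the right size, although its sign is random. The usual way to remove this noise is to sum the weights over $\{Z>z\}$ instead (Kohatsu-Higa and Pettersson 2002, Laub et al. 2019). Proposition 2 gives a model in which doing so makes the estimator diverge.

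Later work on the estimator has taken other directions. Lei et al. (2022) construct confidence regions by batching and sectioning. Jiang et al. (2025) use the ratio form in stochastic approximation on a fixed grid of interior quantile levels. Cao et al. (2026) replace it by finite differences for piecewise polynomial distortions. To our knowledge, neither the rate nor the limit law of (1) was known. Slow rates and stable limits also arise in inverse probability weighting (Khan and Tamer 2010, Ma and Wang 2020). There the small denominators are positive and the summands are independent, whereas all denominators in (1) share one random shift.

Our tools come from classical analysis. We use Boole's (1857) identity, in the form of the weak-type inequality of Loomis (1946). We also use the fact that rational self-maps of the upper half-plane that are real on the axis preserve Cauchy laws (Pitman and Williams 1967, Letac 1977). Aizenman and Warzel (2015) derived Cauchy limits for stationary random spectra from this fact; see also Najnudel and Nikeghbali (2026). Theorem 1 adapts their characteristic function argument, with a conditional local limit property in place of stationarity.

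We take $\theta$ to be scalar, so for a gradient the results apply to each directional derivative. Section 2 studies random sums of simple poles, and Section 3 applies the theory to (1). Section 4 proves optimality, Section 5 treats confidence intervals, and Section 6 gives examples.

## 2. The General Theory

Let $\mathcal G_n$ be $\sigma$-fields, and let
$$H_n(\zeta)=\sum_j\frac{c_{nj}}{\zeta+d_{nj}}$$
be a finite sum with real, $\mathcal G_n$-measurable coefficients. We study $H_n(Y_n)$, where $W_n=(X_n,Y_n)$ is an integrable random vector satisfying the following condition.

**(S)** For every $\eta>0$, there are $\sigma$-fields $\mathcal F_n\supset\mathcal G_n$, a constant $\tau>0$, and $\mathcal F_n$-measurable variables $y_n$ such that
$$e_n:=E\,d_{TV}\big(P(Y_n\in\cdot\mid\mathcal F_n),\,N(y_n,\tau^2)\big)\to0,\qquad E\big\|W_n-E[W_n\mid\mathcal F_n]\big\|\le\eta .$$

The first result shows that the spacing of the poles does not affect the order of $H_n(Y_n)$.

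**Lemma 1** *Let $\tau$ and $e_n$ be as in (S), for any one choice of $\mathcal F_n$. Then, for $\lambda>0$,*
$$P\Big(|H_n(Y_n)|>\lambda\sum_j|c_{nj}|\Big)\le\frac{2}{\tau\lambda}+e_n .$$

*Proof.* For nonnegative coefficients, Boole's identity states that $\{y\in\mathbb R:|H_n(y)|>x\}$ has Lebesgue measure $2\sum_jc_{nj}/x$. Separating the positive and negative coefficients shows that, in general, $\{y:|H_n(y)|>\lambda\sum_j|c_{nj}|\}$ has measure at most $4/\lambda$. Now condition on $\mathcal F_n$, and bound the normal density by $1/(2\tau)$. □

Let $\mathbb C^+$ be the open upper half-plane. An analytic function $h$ with $\operatorname{Im}h\le0$ on $\mathbb C^+$ has a finite boundary value $h(y+i0)$ for almost every real $y$; see Proposition 2.1 of Aizenman and Warzel (2015).

**Theorem 1** *Assume (S), that $c_{nj}\ge0$, and that $W_n\Rightarrow W=(X,Y)$, where $Y$ has a density. Suppose that $H_n\to h$ in probability, uniformly on compact subsets of $\mathbb C^+$, for a nonrandom $h$. Then*
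$$(W_n,H_n(Y_n))\Rightarrow\big(W,\ \operatorname{Re}h(Y+i0)+C\operatorname{Im}h(Y+i0)\big),$$
*where $C$ is standard Cauchy and independent of $W$.*

*Proof.* Fix $s\in\mathbb R^2$ and $t\ge0$, and take $C$ independent of everything else. Since $\operatorname{Im}H_n\le0$ on $\mathbb C^+$, the function $e^{-itH_n}$ is bounded and analytic there. Poisson's formula gives, for real $y$ and $\epsilon>0$,
$$E_C\big[e^{-itH_n(y+\epsilon C)}\big]=e^{-itH_n(y+i\epsilon)}.\tag{3}$$

Fix $\eta$, and put $W_n'=E[W_n\mid\mathcal F_n]$. Let $\omega(\epsilon)$ be the total variation distance between $N(0,\tau^2)$ and its convolution with the law of $\epsilon C$. Then $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$. The expected distance between the conditional laws of $Y_n$ and $Y_n+\epsilon C$ given $\mathcal F_n$ is at most $2e_n+\omega(\epsilon)$.

In $E[e^{is\cdot W_n-itH_n(Y_n)}]$, first replace $W_n$ by $W_n'$, and then replace $Y_n$ by $Y_n+\epsilon C$. Apply (3), and change $W_n'$ back to $W_n$. This yields
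$$\Big|E\big[e^{is\cdot W_n-itH_n(Y_n)}\big]-E\big[e^{is\cdot W_n-itH_n(Y_n+i\epsilon)}\big]\Big|\le2\|s\|\eta+4e_n+2\omega(\epsilon).$$
The second expectation converges to $E[e^{is\cdot W-ith(Y+i\epsilon)}]$. Letting $n\to\infty$, then $\epsilon\downarrow0$, and then $\eta\downarrow0$, we obtain
$$E\big[e^{is\cdot W_n-itH_n(Y_n)}\big]\to E\big[e^{is\cdot W-ith(Y+i0)}\big].$$
For $\operatorname{Im}\zeta\le0$, we have $E[e^{-it(\operatorname{Re}\zeta+C\operatorname{Im}\zeta)}]=e^{-it\zeta}$. The right side is therefore the characteristic function of the asserted limit. The case $t<0$ follows by conjugation. □

## 3. Application to the GLR Estimator

Fix $\theta$, and suppose that $f$ is continuous and positive on an open interval carrying the law of $Z$. Put $U=F(Z)$ and
$$\ell(u)=E[B\mathbf 1\{U\le u\}],\qquad m(u)=-E[A\mathbf 1\{U\le u\}].$$
For $0<u<1$, we then have $\ell(u)=f(F^{-1}(u))>0$ and $q(u)=m(u)/\ell(u)$. Throughout, $\nu$ is carried by $[u_0,1)$ and the following conditions hold.

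**(A.1)** $E[A]=E[B]=0$, $E[A^2+B^2]<\infty$, and $\int|q|\,d\nu<\infty$.

**(A.2)** The functions $\ell$ and $m$ are continuously differentiable on $(0,1)$. For some $\kappa\in[0,1/2)$, both derivatives are $O((1-u)^{-\kappa})$ as $u\uparrow1$.

**(A.3)** The law of $B$ is not singular with respect to Lebesgue measure.

Note that $\ell'(U)=E[B\mid U]$ and $m'(U)=-E[A\mid U]$ are square integrable by (A.1). The growth bound in (A.2) is a pointwise strengthening of this fact. Define
$$\ell_n(u)=\frac1n\sum_{i\le\lceil nu\rceil}B_{[i]},\qquad m_n(u)=-\frac1n\sum_{i\le\lceil nu\rceil}A_{[i]},$$
so that $\delta_n=\int m_n/\ell_n\,d\nu$. Let $\mathbb X_n=\sqrt n(m_n-m)$ and $\mathbb Y_n=\sqrt n(\ell_n-\ell)$, with terminal values
$$X_n=\mathbb X_n(1)=-n^{-1/2}\sum_{i=1}^nA_i,\qquad Y_n=\mathbb Y_n(1)=n^{-1/2}\sum_{i=1}^nB_i .$$

Functional limit theorems for sums of this kind are known (Davydov and Egorov 2000). We prove the version that we need, because Section 4 requires a uniform bound. Write $\|\cdot\|_\infty$ for the supremum norm on $[u_0,1]$.

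**Lemma 2** *In the supremum norm, $(\mathbb X_n,\mathbb Y_n)\Rightarrow(\mathbb X,\mathbb Y)$, a centered Gaussian process with continuous paths. Its terminal value $(X,Y)$ has the covariance matrix of $(-A,B)$. For each $M$, the sequence $\|\mathbb X_n\|_\infty$ is tight uniformly over all admissible $A$ with $E[A^2]\le M^2$ and $|m'(u)|\le M(1-u)^{-\kappa}$ on $[u_0/2,1)$.*

*Proof.* Let $Q_n(u)=U_{(\lceil nu\rceil)}$ be the empirical quantile function of the $U_i$, and let
$$\mathbb A_n(v)=-n^{-1/2}\sum_i\big(A_i\mathbf 1\{U_i\le v\}+m(v)\big).$$
Then $\mathbb X_n=\mathbb A_n\circ Q_n+R_n$, where $R_n=\sqrt n(m\circ Q_n-m)$.

The process $\mathbb A_n$, its analogue for $B$, and the uniform empirical process converge jointly and uniformly to continuous Gaussian processes. This is the bracketing argument in Section 3 of Glynn et al. (2021). Denote the first limit by $\mathbb A$ and the third, a Brownian bridge, by $\mathbb U$. Symmetrization and Doob's inequality also give $E\sup_v|\mathbb A_n(v)|\le4E[A^2]^{1/2}$.

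With probability tending to one, $Q_n(u_0)\ge u_0/2$. On that event,
$$|R_n(u)|\le2M\sqrt n\,\big|(1-Q_n(u))^{1-\kappa}-(1-u)^{1-\kappa}\big|\le2M\frac{\sqrt n\,|Q_n(u)-u|}{(1-u)^{\kappa}} .$$
Choose $\kappa'\in(\kappa,1/2)$. The weighted quantile process theorem of O'Reilly (1974) implies that
$$\sup_{u_0\le u\le1-1/n}\frac{\sqrt n\,|Q_n(u)-u|}{(1-u)^{\kappa'}}=O_p(1).$$
For $u>1-1/n$, the first bound on $R_n$ is $M\,O_p(n^{\kappa-1/2})$. Hence
$$|R_n(u)|\le M\,\Theta_n\max(1-u,1/n)^{\kappa'-\kappa},\tag{4}$$
where $\Theta_n=O_p(1)$ depends only on the $U_i$. This proves the uniform tightness.

On compact subsets of $[u_0,1)$, the mean value theorem and the usual quantile process limit give $R_n\Rightarrow-m'\mathbb U$, jointly with the other processes. Bound (4) makes $R_n$ uniformly small near $1$. Also, $m'(u)\mathbb U(u)\to0$ as $u\uparrow1$, because Brownian paths are Hölder continuous of order $\kappa'$. Thus $\mathbb X_n\Rightarrow\mathbb A-m'\mathbb U$, and the same argument applies simultaneously to $\mathbb Y_n$. □

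We next verify (S). By (A.3), there is $u_1\in(u_0,1)$ such that the law of $B$ given $U\le u_1$ is not singular. Let $\mathcal G_n$ be generated by the indices $i\le n$ with $U_i>u_1$, together with the replications at those indices. For $s\in(0,1]$, put $I_n=\{i\le sn:U_i\le u_1\}$. Let $\mathcal F_n$ be generated by $I_n$ and all replications outside $I_n$.

Given $\mathcal F_n$, the replications in $I_n$ are independent, with the law conditioned on $U\le u_1$. Moreover, $|I_n|/n\to su_1$. Prokhorov (1952) showed that the CLT holds in total variation for independent and identically distributed summands with finite variance and a nonsingular law. Consequently $e_n\to0$, with $\tau^2=su_1\operatorname{Var}(B\mid U\le u_1)$. Also,
$$E\|W_n-E[W_n\mid\mathcal F_n]\|^2\le sE[A^2+B^2].$$
Thus (S) holds. For $s=1$, both $\tau$ and $e_n$ depend only on the law of $(Z,B)$ and on $u_1$.

Fix $u_2\in(u_1,1)$. The event $\Omega_n=\{Q_n(u_2)>u_1\}$ belongs to $\mathcal G_n$, and its probability tends to one. On $\Omega_n$, and for $u\ge u_2$, the increments $\mathbb X_n(u)-X_n$ and $\mathbb Y_n(u)-Y_n$ are $\mathcal G_n$-measurable. So is
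$$T_n(u)=\sqrt n\,\ell_n(u)-Y_n=-n^{-1/2}\sum_{i>\lceil nu\rceil}B_{[i]} .$$
By (S) and Lemma 2, the probability that $\ell_n$ vanishes somewhere on $[u_0,1]$ tends to zero, and we ignore that event. Define
$$\Lambda_n(g)=\int\frac{g}{\sqrt n\,\ell_n}\,d\nu,\qquad\|g\|_n=\int\frac{|g|}{1+\sqrt n\,\ell}\,d\nu .$$

**Lemma 3** *Let $g_n$ be a random $\nu$-integrable function whose restriction to $[u_2,1)$ is $\mathcal G_n$-measurable on $\Omega_n$. For each $\varepsilon>0$, there are $\lambda$ and $n_0$ such that*
$$P\big(|\Lambda_n(g_n)|>\lambda\|g_n\|_n\big)\le\varepsilon\qquad(n\ge n_0).$$
*The constants depend only on $\varepsilon$, $u_0$, and the law of $(Z,B)$.*

*Proof.* Choose $K\ge1$ with $P(\|\mathbb Y_n\|_\infty>K)\le\varepsilon/2$ for large $n$. Let $E_n=\{u\in[u_0,1):\sqrt n\,\ell(u)\le2K\}$, which is contained in $[u_2,1)$ for large $n$.

If $\|\mathbb Y_n\|_\infty\le K$, then $\sqrt n\,\ell_n\ge(1+\sqrt n\,\ell)/3$ outside $E_n$. That part of the integral is therefore at most $3\|g_n\|_n$ in absolute value.

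On $\Omega_n$, the integral over $E_n$ has the form $H_n(Y_n)$, with
$$c_{nk}=\int_{E_n\cap((k-1)/n,\,k/n]}g_n\,d\nu,\qquad d_{nk}=T_n(k/n).$$
Since $\sum_k|c_{nk}|\le(1+2K)\|g_n\|_n$, Lemma 1 completes the proof. □

The rate in (2) is $r_n=\|1+|q|\|_n$. Dominated convergence gives $r_n\to0$, and monotone convergence gives
$$\sqrt n\,r_n\uparrow J:=\int\frac{1+|q|}{\ell}\,d\nu .$$
Write $\delta_n(\epsilon)$ for the integral of $m_n/\ell_n$ over $[u_0,1-\epsilon]$ with respect to $\nu$.

**Theorem 2** *Assume (A.1)–(A.3), and let $\nu$ be carried by $[u_0,1)$.*

*(a) We have $\delta_n-\delta=O_p(r_n)$. In particular, $\delta_n$ is consistent.*

*(b) If $J<\infty$, then $\sqrt n(\delta_n-\delta)\Rightarrow\int(\mathbb X-q\mathbb Y)/\ell\,d\nu$, a centered Gaussian variable.*

*(c) Suppose that $J=\infty$, that $(A,B)$ has a nonsingular covariance matrix, and that $q$ does not change sign near $1$. Then*
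$$\liminf_nP(|\delta_n-\delta|\ge r_n/3)>0,$$
*so $\sqrt n(\delta_n-\delta)$ is not tight. If, in addition, $|q|$ is bounded away from zero near $1$, there are $c,\epsilon_0>0$ such that*
$$\liminf_nP\Big(\inf_{0\le\epsilon\le\epsilon_0}|\delta_n(\epsilon)-\delta|\ge c\,r_n\Big)>0 .$$

*Proof.* Put $g_n=(\mathbb X_n-X_n)-q(\mathbb Y_n-Y_n)$. Then
$$\delta_n-\delta=\int\frac{\mathbb X_n-q\mathbb Y_n}{\sqrt n\,\ell+\mathbb Y_n}\,d\nu=X_n\Lambda_n(1)-Y_n\Lambda_n(q)+\Lambda_n(g_n).\tag{5}$$
Lemma 3 applies to each of $1$, $q$, and $g_n$. Since $\|g_n\|_n\le2\max(\|\mathbb X_n\|_\infty,\|\mathbb Y_n\|_\infty)\,r_n$, part (a) follows.

For (b), the part of (5) over $[u_0,1-\epsilon]$, multiplied by $\sqrt n$, converges by Lemma 2 to the corresponding part of the asserted limit. Now apply the argument for (a) with each function multiplied by the indicator of $(1-\epsilon,1)$. The remaining part, multiplied by $\sqrt n$, is at most
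$$O_p(1)\int_{(1-\epsilon,1)}\frac{1+|q|}{\ell}\,d\nu$$
in absolute value, with the $O_p(1)$ bound uniform in $\epsilon$. Letting $\epsilon\downarrow0$ proves (b).

For (c), replace $A$ by $-A$ if necessary, so that $q\ge0$ near $1$. By nonsingularity and path continuity, there is $\epsilon_0>0$ such that $q\ge0$ on $I=[1-\epsilon_0,1)$ and the event
$$\Big\{\sup_I\mathbb X<-1,\quad\inf_I\mathbb Y>1,\quad\sup_I\mathbb Y<2\Big\}$$
has positive probability. This is an open condition on paths, so the corresponding event for $(\mathbb X_n,\mathbb Y_n)$ has probability bounded away from zero for large $n$.

On that event, the integrand in (5) is at most $-\frac12(1+q)/(1+\sqrt n\,\ell)$ throughout $I$. The contributions of $[u_0,1-\epsilon_0)$ to (5) and to $r_n$ are $O_p(n^{-1/2})=o_p(r_n)$. Hence $\delta_n-\delta\le-(\frac12+o_p(1))r_n$ on the event.

Truncation at $1-\epsilon$ replaces the integrand by $-q$ on $(1-\epsilon,1)$. If $q$ is bounded away from zero on $I$, then $-q\le-c'(1+q)/(1+\sqrt n\,\ell)$ for some $c'>0$. The same argument then applies to all $\epsilon\le\epsilon_0$ at once. □

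The last assertion says that even an oracle's choice of truncation level in $[0,\epsilon_0]$ cannot improve the order of the error. The case $J=\infty$ is common. If $w$ is concave, then $\nu$ has a density bounded away from zero near $1$. Since $1/\ell$ is the derivative of $F^{-1}$, it follows that $\int d\nu/\ell=\infty$ whenever $Z$ is unbounded above.

We now find the limit law. Suppose that $q(u)$ has a limit in $[-\infty,\infty]$ as $u\uparrow1$, and set
$$b_1=\lim_{u\uparrow1}\frac1{1+|q(u)|},\qquad b_2=\lim_{u\uparrow1}\frac{q(u)}{1+|q(u)|},\qquad V=b_1X-b_2Y .$$

**Theorem 3** *In the setting of Theorem 2, assume that $J=\infty$ and that $q$ has a limit in $[-\infty,\infty]$ at $1$. Suppose that $r_n$ is regularly varying with index $-a/2$, so that necessarily $0\le a\le1$. Then $(X_n,Y_n,(\delta_n-\delta)/r_n)\Rightarrow(X,Y,L_a)$, where*
$$L_a=\begin{cases}V\,Y^{a-1},&Y>0,\\[2pt] V\,|Y|^{a-1}\,(C\sin\pi a-\cos\pi a),&Y<0,\end{cases}\tag{6}$$
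*and $C$ is standard Cauchy and independent of $(X,Y)$. When $\operatorname{Var}V>0$, regular variation of $r_n$ is also necessary for the triple to converge weakly.*

*Proof.* Put $\mu(du)=(1+|q(u)|)\,\nu(du)$, and define the probability measures
$$\mu_n(du)=\frac{\mu(du)}{r_n(1+\sqrt n\,\ell(u))}.$$
Because $\sqrt n\,r_n\to\infty$, we have $\mu_n([u_0,1-\epsilon])\to0$ for each $\epsilon>0$. By Lemma 2, it follows that
$$\int\big(|\mathbb X_n-X_n|+|\mathbb Y_n-Y_n|\big)\,d\mu_n\to0\quad\text{in probability},\tag{7}$$
and hence $\|g_n\|_n=o_p(r_n)$. The quantities
$$\|1-b_1(1+|q|)\|_n,\qquad\|q-b_2(1+|q|)\|_n,\qquad\|(1+|q|)\mathbf 1_{[u_0,u_2)}\|_n$$
are likewise $o(r_n)$. Lemma 3 and (5) now give
$$\frac{\delta_n-\delta}{r_n}=(b_1X_n-b_2Y_n)H_n(Y_n)+o_p(1),\qquad H_n(\zeta)=\frac{\mathbf 1_{\Omega_n}}{r_n}\int_{[u_2,1)}\frac{\mu(du)}{\zeta+T_n(u)} .\tag{8}$$
This $H_n$ is a finite sum of the type studied in Section 2, with nonnegative coefficients. We compare it with
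$$h_n(\zeta)=\frac1{r_n}\int\frac{\mu(du)}{\zeta+\sqrt n\,\ell(u)}=\int\frac{1+\sqrt n\,\ell}{\zeta+\sqrt n\,\ell}\,d\mu_n .$$

The functions $h_n$ are analytic and locally uniformly bounded on $\mathbb C\setminus(-\infty,0]$. We have $T_n-\sqrt n\,\ell=\mathbb Y_n-Y_n$ and $|\zeta+T_n|\ge\operatorname{Im}\zeta$. Therefore, on $\Omega_n$ and uniformly on compact subsets of $\mathbb C^+$,
$$|H_n-h_n|\le\text{const}\cdot\Big(\int|\mathbb Y_n-Y_n|\,d\mu_n+\mu_n([u_0,u_2))\Big),$$
which tends to zero in probability by (7).

Extend (2) to a function $r(x)$ of real $x>0$. Then $r(x)$ is nonincreasing and $\sqrt x\,r(x)$ is nondecreasing, so the sequence and the function are regularly varying together. For $y>0$,
$$h_n(y)=\frac{r(n/y^2)}{y\,r(n)}\to y^{a-1}.$$
By Vitali's theorem, $h_n(\zeta)\to\zeta^{a-1}$ locally uniformly. For $y<0$, the boundary value of this limit is $-|y|^{a-1}e^{i\pi a}$. Theorem 1, equation (8), and the symmetry of $C$ give (6).

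For the converse, Montel's theorem shows that every subsequence of $h_n$ has a further subsequence with a limit $h$. Along it, Theorem 1 gives a weak limit of the triple whose third coordinate is $Vh(Y)$ on $\{Y>0\}$. Since $V\ne0$ almost surely, the limit law determines $h$ on $(0,\infty)$. Convergence of the triple thus forces $r(n/y^2)/r(n)$ to have a positive limit for each $y>0$. This is regular variation (Bingham et al. 1987, Theorem 1.4.1). □

The endpoints of the family are $L_1=V$, which is Gaussian, and $L_0=V/Y$. For $0<a<1$, the limit is conditionally Cauchy on $\{Y<0\}$. The denominators may cross zero once or many times, but the limit depends on the weights only through $a$, $b_1$, $b_2$, and their covariance matrix.

To compute $r_n$, let $G(t)=\mu\{u:\ell(u)\le t\}$. If $G$ is regularly varying at zero with index $a\in(0,1)$, then Fubini's theorem, Potter's bounds, and dominated convergence give
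$$r_n=\int_0^\infty\frac{G(y/\sqrt n)}{(1+y)^2}\,dy\sim\frac{\pi a}{\sin\pi a}\,G(n^{-1/2}).\tag{9}$$

## 4. Optimality of the Rate

Fix $u_0$ and a law of $(Z,B)$ satisfying the parts of (A.1)–(A.3) that concern $B$. For $M>0$, let $\mathcal P(M)$ consist of all laws of $(Z,A,B)$ with this marginal for which $E[A]=0$, the function $m$ is continuously differentiable, and
$$E[A^2]\le M^2,\qquad\sup_{0<u<1}|q(u)|\le M,\qquad|m'(u)|\le M(1-u)^{-\kappa}\ \text{ on }[u_0/2,1).$$
On this class, $r_n$ lies between $\rho_n$ and $(1+M)\rho_n$, where
$$\rho_n=\int\frac{\nu(du)}{1+\sqrt n\,\ell(u)} .$$

Every member of the class comes from a simulation model. Start from a model that produces $(Z,B)$, and freeze its parameter at the current value $\theta_0$. Append auxiliary inputs from which $A$ is generated. Multiply the joint input density by $1+\tanh((\theta-\theta_0)A)$, and normalize. At $\theta_0$, the pair $(Z,B)$ is unchanged and the likelihood ratio weight is $A$.

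An estimator below is any function of the $n$ replications of $(Z,A,B)$. It may use knowledge of $\nu$, $M$, and the law of $(Z,B)$.

**Theorem 4** *Suppose that $\ell$ is monotone near $0$ and near $1$. Let $\nu$ range over the probability measures on $[u_0,1)$.*

*(a) The estimator (1) satisfies*
$$\lim_{\lambda\to\infty}\limsup_n\ \sup_\nu\sup_{P\in\mathcal P(M)}P(|\delta_n-\delta|>\lambda\rho_n)=0 .$$

*(b) There is $c>0$ such that, for every $n$, every $\nu$, and every estimator $\hat\delta_n$,*
$$\sup_{P\in\mathcal P(M)}P(|\hat\delta_n-\delta|\ge c\rho_n)\ge1/4 .$$

*(c) For every $\nu$, every sequence of estimators, and every positive sequence $\epsilon_n\to0$, there is a single $P\in\mathcal P(M)$ such that*
$$\limsup_nP(|\hat\delta_n-\delta|\ge\epsilon_n\rho_n)\ge1/2 .$$

*Proof.* Part (a) follows from (5) and the uniformity in Lemmas 2 and 3.

For the lower bounds, we use Le Cam's two-point argument with rare large values, as in mean estimation under a variance bound (Devroye et al. 2016). Put $k_n=\ell/(1+\sqrt n\,\ell)$. Then $k_n(0)=k_n(1)=0$ and $|k_n'|\le|\ell'|$. Moreover,
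$$K_0:=\sup_n\sqrt n\int_0^1|k_n'(u)|\,du<\infty .$$
Indeed, $k_n$ is monotone and bounded by $n^{-1/2}$ on the two end intervals, while $k_n'=O(1/n)$ uniformly between them.

For $c>0$, let $\chi=\min\{1,c|k_n'|/\sqrt n\}$. With $U'$ an independent uniform variable, define
$$\Delta_{n,c}=-\frac{c\,k_n'(U)}{\chi(U)}\,\mathbf 1\{U'<\chi(U)\},$$
taken to be zero when $\chi(U)=0$. Then $E[\Delta_{n,c}\mid U]=-ck_n'(U)$. Adding $\Delta_{n,c}$ to $A$ therefore adds $ck_n$ to $m$, adds $c/(1+\sqrt n\,\ell)$ to $q$, and adds exactly $c\rho_n$ to $\delta$. Also,
$$P(\Delta_{n,c}\ne0)\le\frac{cK_0}{n},\qquad E[\Delta_{n,c}^2]=\int_0^1\max\{c^2k_n'^2,\ c\sqrt n\,|k_n'|\}\,du\le c^2E[B^2]+cK_0 .\tag{10}$$

The samples of size $n$ generated with $A$ and with $A+\Delta_{n,c}$ can be coupled to coincide with probability at least $1-cK_0$. When they coincide, any estimator has error at least $c\rho_n/2$ in one of the two models. Hence
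$$P_A\big(|\hat\delta_n-\delta|\ge c\rho_n/2\big)+P_{A+\Delta_{n,c}}\big(|\hat\delta_n-\delta|\ge c\rho_n/2\big)\ge1-cK_0 .\tag{11}$$
For small $c$, both $0$ and $\Delta_{n,c}$ give members of $\mathcal P(M)$ for all $n$, and $cK_0\le1/2$. This proves (b).

For (c), choose $n_1<n_2<\cdots$ so that $c_j=2\epsilon_{n_j}$ has $\sum_j\sqrt{c_j}$ as small as we please. For $\xi\in\{0,1\}^{\mathbb N}$, put $A_\xi=\sum_j\xi_j\Delta_{n_j,c_j}$. By (10), this series converges in $L^2$. The corresponding series for $m'$ converges locally uniformly, and every $A_\xi$ gives a law $P_\xi\in\mathcal P(M)$.

Let $p_j(\xi)=P_\xi(|\hat\delta_{n_j}-\delta|\ge\epsilon_{n_j}\rho_{n_j})$, and let the $\xi_j$ be independent fair coin flips. Applying (11) to a change in $\xi_j$ alone gives $E[p_j(\xi)]\ge(1-c_jK_0)/2$. By Fatou's lemma, $E[\limsup_jp_j(\xi)]\ge1/2$. Some $\xi$ therefore has the required property. □

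If $\int d\nu/\ell=\infty$, we may take $\epsilon_n=(\sqrt n\,\rho_n)^{-1/2}$ in (c). It follows that no estimator is root-$n$ consistent at every point of $\mathcal P(M)$. This applies, for example, to the CVaR of any loss satisfying the hypotheses of Theorem 4 that is unbounded above. By contrast, (1) attains the optimal rate for all tail distortions without using $M$, $f$, or a tuning parameter.

## 5. Large-Sample Confidence Intervals

Glynn et al. (2021) recommend splitting the sample into $p\ge2$ batches of size $n/p$. Let $\delta_n^{(1)},\ldots,\delta_n^{(p)}$ be the batch versions of (1), and put
$$S^2=\frac1{p-1}\sum_{j=1}^p(\delta_n^{(j)}-\delta_n)^2 .$$
In the scalar case, their confidence region is $\delta_n\pm t_{p-1}S/\sqrt p$, where $t_{p-1}$ is the two-sided Student critical value at a fixed nominal level. Let $\Pi_{n,p}$ be the probability that this interval contains $\delta$.

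**Proposition 1** *Assume the hypotheses under which (6) holds, and that $\operatorname{Var}V>0$.*

*(a) If $a=1$, then $\Pi_{n,p}$ converges to the nominal level for every $p$, even though $\sqrt n(\delta_n-\delta)$ is not tight.*

*(b) If $0<a<1$, then $\lim_{p\to\infty}\liminf_n\Pi_{n,p}=1$, whatever the nominal level.*

*Proof.* If $a=1$, then $H_n(Y_n)\to1$ in probability in (8). The same expansion holds in each batch, and $r_{n/p}/r_n\to\sqrt p$. Consequently $\delta_n=p^{-1}\sum_j\delta_n^{(j)}+o_p(r_n)$, and the normalized batch errors converge to independent copies of $V$. This gives the Student limit in (a).

For (b), let $D_{n,p}$ be the range of the batch estimates. Then $\sum_j(\delta_n^{(j)}-\delta_n)^2\ge D_{n,p}^2/2$. The half-width is thus at least $cD_{n,p}/p$, for some $c>0$ independent of $p$. Theorem 3 gives $D_{n,p}/r_n\Rightarrow p^{a/2}D_p$, where $D_p$ is the range of $p$ independent copies $L^{(j)}$ of $L_a$.

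The Cauchy component in (6) implies that $P(|L_a|>x)\ge c'/x$ for $x\ge1$ and some $c'>0$. For $\varepsilon p\ge1$, it follows that
$$P\big(\max_j|L^{(j)}|\le\varepsilon p\big)\le e^{-c'/\varepsilon}.$$
Since $D_p\ge\max_j|L^{(j)}|-|L^{(1)}|$, we conclude that $p^{a/2}D_p/p\to\infty$ in probability. The variables $(\delta_n-\delta)/r_n$ are tight and do not depend on $p$, which proves (b). □

In case (b), using many batches thus produces intervals that are far wider than the actual error.

## 6. Applications

For $0<\alpha<1$ and $0<\beta\le1$, consider the concave distortions
$$w_\beta(y)=\min\{(y/(1-\alpha))^\beta,\,1\}.$$
The case $\beta=1$ is CVaR at level $\alpha$.

### 6.1. A Gaussian Portfolio

Let $Z=\Upsilon_1+\theta\Upsilon_2$, where $\theta>0$ and the inputs are independent standard normal variables. The GLR weights are $A=\Upsilon_1\Upsilon_2$ and $B=-\Upsilon_1$. Put $\sigma^2=1+\theta^2$ and $x=\Phi^{-1}(u)$, and let $\phi$ be the standard normal density. Then $\ell(u)=\phi(x)/\sigma$ and $q(u)=\theta x/\sigma$. Conditions (A.1)–(A.3) hold, $Y$ is standard normal, and $V=-Y$.

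For CVaR,
$$\sqrt n\,r_n=\frac1{1-\alpha}\int_{\Phi^{-1}(\alpha)}^\infty\frac{(\sigma+\theta|x|)\,\phi(x)}{\phi(x)+\sigma n^{-1/2}}\,dx\sim\frac{\theta\log n}{2(1-\alpha)} .$$
Thus $a=1$, and Theorem 3 gives
$$\frac{\sqrt n}{\log n}(\delta_n-\delta)\Rightarrow N\Big(0,\frac{\theta^2}{4(1-\alpha)^2}\Big).$$

For $\beta<1$, Mills' ratio and (9) give
$$r_n\sim\frac{\pi\beta}{\sin\pi\beta}\,\frac{\theta\sigma^{\beta-1}}{(1-\alpha)^\beta}\,n^{-\beta/2}(\log n)^{(1-\beta)/2}.$$
For example, when $\beta=1/2$,
$$\frac{\delta_n-\delta}{r_n}\Rightarrow-\sqrt{|Y|}\,\mathbf 1\{Y>0\}+C\sqrt{|Y|}\,\mathbf 1\{Y<0\}.$$

### 6.2. A Heavy-Tailed Portfolio

Keep the same output function. Let $\Upsilon_1$ have a Student distribution with $d>1$ degrees of freedom, and let $\Upsilon_2$ be independent, bounded, and nonconstant. The weights
$$B=-\frac{(d+1)\Upsilon_1}{d+\Upsilon_1^2},\qquad A=-\Upsilon_2B$$
are bounded, and (A.1)–(A.3) hold. The function $q(u)=E[\Upsilon_2\mid U=u]$ is bounded and converges to $E[\Upsilon_2]$ as $u\uparrow1$. Hence $V$ is nondegenerate and independent of $Y$.

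Since $\ell(1-s)$ is asymptotic to a constant times $s^{(d+1)/d}$, formula (9) gives $a=d/(d+1)$ for CVaR. With $d=3$, the error has order $n^{-3/8}$ and the limit is $L_{3/4}$. The Cauchy component thus appears for CVaR itself, even with bounded weights.

### 6.3. Summing over the Upper Tail

Because $E[A]=E[B]=0$, one can replace the partial sums in (1) by tail sums:
$$\tilde\delta_n=-\sum_{k=1}^n\nu\Big(\Big(\frac{k-1}n,\frac kn\Big]\Big)\frac{A_{[k]}+\cdots+A_{[n]}}{B_{[k]}+\cdots+B_{[n]}} .$$
This removes the common shift $Y_n$ from the denominators.

Let $Z$ be standard logistic, so that $\ell(u)=u(1-u)$, and take $B=1-2U$. Let $A=\Xi(1-U)^{-\gamma}$, where $\Xi$ is an independent fair sign and $0<\gamma<1/2$. Then $m=q=0$ and (A.1)–(A.3) hold. In the model constructed as in Section 4, the law of $Z$ does not depend on $\theta$, so $\vartheta'=\delta=0$.

**Proposition 2** *In this model, take the distortion $w_\beta$ with $\beta<1$ and $\alpha>1/2$. Then $\delta_n=O_p(n^{-\beta/2})$, whereas*
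$$\liminf_nP\big(|\tilde\delta_n|\ge n^{\gamma-\beta}\big)\ge0.3 .$$
*Thus $\tilde\delta_n$ has a polynomially worse rate if $\gamma>\beta/2$, and it is not even tight if $\gamma>\beta$.*

*Proof.* The first assertion follows from Theorem 2(a) and (9). With probability tending to one, every $B_{[i]}$ that appears in $\tilde\delta_n$ lies in $(-1,0)$. Given the $U_i$, the estimator is a linear combination of independent fair signs. The term $k=n$ shows that the coefficient of the sign attached to the largest observation is at least
$$\nu((1-1/n,1))\,(1-U_{(n)})^{-\gamma}.$$
This is at least $n^{\gamma-\beta}$ when $1-U_{(n)}\le1/n$, an event whose probability tends to $1-e^{-1}$. A linear combination of independent fair signs is at least as large in absolute value as any one of its coefficients with probability at least $1/2$. Finally, $(1-e^{-1})/2>0.3$. □

The example also explains our restriction to tail distortions. Replace $(Z,A,B)$ by $(-Z,A,-B)$, and reflect $\nu$ about $1/2$. The estimator (1) for the reflected problem is $-\tilde\delta_n$. Hence (1) can diverge when $\nu$ gives weight to the lowest quantiles, where the denominators have no common shift.

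## 7. Conclusion

For tail distortions, and under the conditions stated above, the change of sign in the GLR density estimate has two effects. It produces the limit laws (6), which depend on very few features of the model. It also regularizes the estimator at the rate that is optimal when the quantile sensitivities are bounded and only a second moment of the sensitivity weight is controlled.

The optimality is a worst-case statement, and other estimators can do better when the weights are known to have light tails. We have not determined the minimax rate for unbounded quantile sensitivities. Outputs with atoms, such as barrier option payoffs, are outside our assumptions. It also remains to construct confidence intervals with exact asymptotic coverage when $0<a<1$ is unknown.
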